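# Neural Optimization Kernel Networks Generalize at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The structured Neural Optimization Kernel (SNOK) of Lyu and Tsang is a residual network with one trainable rotation per layer. Their generalization bound grows as $\sqrt T$ with the depth $T$. It tends to zero with the sample size $N$ only if the representations become asymptotically orthogonal. We remove both limitations. Under their assumptions, $\sqrt T$ can be capped by a constant that depends only on the fixed frame. For ReLU on their Fourier frames in dimension $d$, the cap is $\sqrt{4d+1}$ at every width. For Lipschitz activations, a fixed frame and $k$-dimensional inputs with $k\ge3$, the Rademacher complexity is $O(\min\{N,T\log T\}^{1/2-1/k}/\sqrt N)$, without any coherence assumption. It therefore vanishes uniformly in depth, although the number of parameters is unbounded. A ReLU construction on the sphere matches this rate up to a logarithm, and up to a constant at unlimited depth.

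## 1 Introduction

Adding layers to a neural network adds parameters, and most generalization bounds charge for them. Networks obtained by unrolling an optimization method are a natural place to ask whether this charge is necessary.

Lyu and Tsang [1] introduced such a family, the Neural Optimization Kernel, together with its finite-width version SNOK. They prove that its layers minimize a convex regularized objective at rate $O(1/T)$. For output weights of norm at most $B$, their Theorem 6 bounds the Rademacher complexity by

$$\frac{B\sqrt{((N-1)\mu^*+1)\,T}}{N}\,\|X\|_F, \tag{1}$$

where $X$ is the data matrix and $\mu^*$ is the mutual coherence of the last-layer representations. For unit inputs, (1) is at least $B\sqrt{\mu^*T}$, whatever the sample size.

Other work on unrolled networks avoids coherence by counting parameters. Behboodi et al. [2] obtain logarithmic depth dependence for one shared orthogonal dictionary; see also the survey [3]. Schnoor et al. [4] allow different weights in each layer. For a soft-thresholding SNOK of width $n$, their bound has the order of the output range times $\sqrt{(Td^2+n)\log T/N}$, which is vacuous for $T\ge N$.

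Norm-based bounds face a different obstacle. Golowich et al. [5] and Shultzman et al. [6] remove depth dependence when products of suitable layer norms stay bounded. Shamir's recent width-free bound [7] sums products of stable ranks over the layers. In SNOK, every feedback matrix is a projection of rank $n-d$. Its Frobenius norm is $\sqrt{n-d}$, and it is not a strict contraction when $n>d$.

We instead view SNOK as a product of projections. Aharoni et al. [8] and Meshulam [9] showed that successive projections onto finitely many affine subspaces stay bounded; see [10, 11] for extensions. We make this principle quantitative for SNOK and derive its statistical consequences.

We obtain the following results.

- **Stability.** The output norm and Lipschitz constant of SNOK are bounded uniformly in depth. For proximal activations, the bound is the reciprocal of the smallest nonzero maximal minor of the frame.
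- **Generalization.** We cap the factor $\sqrt T$ in (1) and prove coherence-free bounds that vanish uniformly in $T$. For ReLU on the Fourier frames of [1], they are also independent of width.
- **Optimality.** For a fixed frame and inputs on $\mathbb S^{d-1}$, $d\ge4$, the worst-case depth exponent is exactly $\frac12-\frac1{d-1}$. The complexity saturates at order $N^{-1/(d-1)}$.
- **Convergence.** As by-products, we obtain an $O(1/T^2)$ rate for the squared distance to the optimal reconstruction, and a sharp geometric rate for ReLU.

## 2 Structured Neural Optimization Kernel

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm. We use $a_\pm=\max(\pm a,0)$. The letters $c,C$ denote positive absolute constants. All proofs are in the Appendix.

**Frames:** A *frame* is a matrix $D=[d_1,\dots,d_n]\in\mathbb R^{d\times n}$ with $DD^\top=I_d$. Thus $P=D^\top D$ is an orthogonal projection. Let $\Delta(D)$ be the smallest absolute value of a nonzero $d\times d$ minor of $D$.

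A frame is *balanced* if $D\mathbf 1=0$ and $\|d_j\|^2=d/n$ for all $j$. The Fourier frames of [1] are balanced: their columns have equal norm, and their rows sum to zero because frequency zero is excluded.

**Neural Network Structure:** For $\theta=(R_1,\dots,R_T)\in O(d)^T$, SNOK computes

$$y_0=0,\qquad y_t=h\big(D^\top R_tx+(I-P)y_{t-1}\big),\qquad g(x)=w^\top y_T. \tag{2}$$

Let $\mathcal G$ be the class of these functions with $\|w\|\le B$ and $\theta$ in a fixed nonempty set $\Theta\subseteq O(d)^T$. Let $p$ be the dimension of the linear span of $\Theta$. Then $p\le Td^2$, and $p\le d^2$ when the layers share one rotation.

**Activations:** We call $h$

- *shrinking* if $|h(a)|\le|a|$ coordinatewise, which is the assumption behind (1);
- *sign-preserving* if it is shrinking and $h(a)_ja_j\ge0$ for all $j$, as for hard thresholding and top-$k$ selection;
- *Lipschitz* if it applies a scalar 1-Lipschitz function with $h(0)=0$ to each coordinate;
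- *proximal* if it is Lipschitz and nondecreasing, as for soft thresholding and tanh;
- a *rectifier* if it is proximal and $h(a)=a$ for $a\ge0$, as for ReLU and leaky ReLU.

## 3 Stability of the Structured Approximation

For $u=(u_1,\dots,u_T)$, let $y_T(u)$ be the output of (2) with $R_tx$ replaced by $u_t$. Put $\|u\|_\infty=\max_t\|u_t\|$. We distinguish three cases.

| Case | Frame | $h$ in (3) | $h$ in (4) | $\kappa$ | $\alpha$ |
|---|---|---|---|---|---|
| I | any | shrinking | Lipschitz | $\min\{\sqrt T,K(D)\}$ | $1$ |
| II | any | sign-preserving | proximal | $\min\{\sqrt T,1/\Delta(D)\}$ | $1$ |
| III | balanced | rectifier | rectifier | $\sqrt{\min\{T,4d+1\}}$ | $1/2$ |

**Theorem 1 (Depth-Free Stability).** *There is a finite constant $K(D)$, depending only on $D$, such that in each case of the table*

$$\|y_T(u)\|\le\kappa\|u\|_\infty, \tag{3}$$

$$\|y_T(u)-y_T(u')\|\le\sqrt2\,\kappa\|u-u'\|_\infty^{\alpha}\qquad\text{if }\|u\|_\infty,\|u'\|_\infty\le1. \tag{4}$$

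*In Cases I and II, (4) holds for all $u,u'$ and without the factor $\sqrt2$.*

**Remark:** Inequality (4) allows all rotations to be perturbed at once, with no accumulation over the layers.

Some dependence on the frame is necessary. Take ReLU, $u_t=1$, and $D=(-\sqrt{1-\Delta^2},\Delta)$ with $0<\Delta\le1/\sqrt2$. Induction gives

$$y_T=\big(0,\ (1-(1-\Delta^2)^T)/\Delta\big).$$

Its norm tends to $1/\Delta$, so the constant in Case II is sharp for these frames. In general, $1/\Delta(D)$ can be exponentially large in $d$. Case III avoids this loss.

### 3.1 Convergence Rate

Suppose the layers share one rotation, which we absorb into $x$. If $h$ is the proximal operator of a proper, lower semicontinuous convex function $\phi$, then (2) is the proximal gradient method for

$$Q(y)=\tfrac12\|x-Dy\|^2+\sum_j\phi(y_j).$$

**Theorem 2 (Convergence Rate).** *(a) If $y^*$ minimizes $Q$, then*

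$$\|Dy_T-Dy^*\|^2\le\frac{2\|y^*\|^2}{\Delta(D)^2\,T(T+1)}.$$

*(b) If $D$ is balanced and $\phi$ is the indicator of $[0,\infty)$, so that $h$ is ReLU, then*

$$Q(y_T)\le\frac12\Big(\frac d{d+1}\Big)^{2T}\|x\|^2.$$

*For every $d$, some balanced frame and some $x\ne0$ give equality for all $T$.*

**Remark:** The analysis in [1] gives $O(1/T)$ for both quantities. Part (a) concerns the reconstruction and does not improve the objective rate for general $\phi$. In (b), the iteration is alternating projection between polyhedra, whose linear convergence is classical. The point is the exact, width-free factor.

## 4 Rademacher Complexity and Generalization Bound

**Rademacher Complexity:** For $X=[x_1,\dots,x_N]$ and independent uniform signs $\epsilon_i$, let

$$\widehat{\mathfrak R}_X(\mathcal G)=\frac1N\,\mathbb E\sup_{g\in\mathcal G}\sum_{i=1}^N\epsilon_ig(x_i).$$

Let $Y_\theta$ be the matrix of last-layer representations of the sample. Its coherence is the largest absolute cosine between two of its nonzero columns, or zero if there is no such pair. Let $\mu^*$ be the supremum of this quantity over $\Theta$, as the proof of (1) also requires. Put $\nu=(1+(N-1)\mu^*)/N\le1$.

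A subset of the unit ball has *dimension at most $k$* if, for every $0<r\le1$, each of its $r$-separated subsets has at most $(6/r)^k$ points. Volume comparison gives $k=d$ for the ball, and $k=d-1$ for the sphere when $d\ge4$.

**Theorem 3 (Rademacher Complexity Bound).** *Take $\kappa$ and $\alpha$ from any case of the table.*

*(a) For the activations allowed in (3),*

$$\widehat{\mathfrak R}_X(\mathcal G)\le\frac{B\kappa\sqrt{(N-1)\mu^*+1}}{N}\,\|X\|_F.$$

*(b) For the activations allowed in (4) and a sample in the unit ball,*

$$\widehat{\mathfrak R}_X(\mathcal G)\le CB\kappa\sqrt{\frac{1+p\,\nu\log(e/\nu)}{N}}.$$

*(c) If, in addition, the sample lies in a set of dimension at most $k$, where $k\ge3$, then*

$$\widehat{\mathfrak R}_X(\mathcal G)\le CB\kappa\,\frac{\min\{N,\ p\log(ep)\}^{\frac12-\frac\alpha k}}{\sqrt N}.$$

**Remark:** In Case I, part (a) has the assumptions of (1) and is never larger. It is smaller by an unbounded factor as $T\to\infty$. Part (b) keeps the benefit of small coherence, but tends to zero even when $\mu^*=1$. Part (c) tends to zero uniformly in depth.

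**Theorem 4 (Generalization Bound).** *Let $h$ be allowed in (4). Let $\ell$ take values in $[0,1]$ and be $L$-Lipschitz in its first argument. Draw $N$ labeled examples $(x_i,b_i)$ i.i.d., with inputs in a subset of the unit ball of dimension at most $k$, where $k\ge3$. With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*

$$\mathbb E\,\ell(g(x),b)\le\frac1N\sum_{i=1}^N\ell(g(x_i),b_i)+CLB\kappa\min\Big\{\sqrt{\frac pN},\ N^{-\alpha/k}\Big\}+3\sqrt{\frac{\log(2/\delta)}{2N}}.$$

*The middle term can also be replaced by $2L$ times any bound in Theorem 3.*

**Remark:** For ReLU on the Fourier frames of [1], the middle term is $O(LB\sqrt d\,N^{-1/(2k)})$ with independent rotations. With a shared rotation, it is $O(LBd^{3/2}/\sqrt N)$. Neither bound involves depth, width or coherence.

**Theorem 5 (Lower Bound).** *For every $d\ge4$ there is a frame of width $d+2$, with $\Delta(D)$ independent of $d$, that has the following property. Let $h$ be ReLU and $\Theta=SO(d)^T$. If an integer $1\le M\le N$ satisfies $T\ge CdM\log(dM)$, then some sample on $\mathbb S^{d-1}$ has*

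$$\widehat{\mathfrak R}_X(\mathcal G)\ge\frac{cB}{\sqrt d}\cdot\frac{M^{\frac12-\frac1{d-1}}}{\sqrt N}.$$

**Remark:** Put $\beta=\frac12-\frac1{d-1}$. For this frame and all $T\ge T_0(d)$, Theorems 3(c) and 5 give

$$c_dB\,\frac{\min\{N,T/\log T\}^\beta}{\sqrt N}\le\sup_{x_i\in\mathbb S^{d-1}}\widehat{\mathfrak R}_X(\mathcal G)\le C_dB\,\frac{\min\{N,T\log T\}^\beta}{\sqrt N},$$

where $c_d,C_d$ depend only on $d$. Hence the exponent in Cases I and II cannot be improved. At unlimited depth, the complexity lies between $cBd^{-1/2}N^{-1/(d-1)}$ and $CBN^{-1/(d-1)}$. In particular, no depth-free bound valid for every frame can have rate $N^{-1/2}$.

## 5 Conclusion and Future Work

For every fixed frame, SNOK with a Lipschitz activation generalizes uniformly in depth. We determined the worst-case depth exponent and the rate at which the complexity saturates. A logarithmic gap remains at intermediate depths. Our lower-bound frame is not balanced, so the optimal width-free exponent in Case III also remains open.

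## References

[1] Y. Lyu and I. Tsang. Neural Optimization Kernel: Towards robust deep learning. arXiv:2106.06097.

[2] A. Behboodi, H. Rauhut and E. Schnoor. Compressive sensing and neural networks from a statistical learning perspective. arXiv:2010.15658.

[3] H.-H. Chou, J. Maly and H. Rauhut. Compressive sensing: Introduction and relations to deep learning. arXiv:2608.24211.

[4] E. Schnoor, A. Behboodi and H. Rauhut. Generalization error bounds for iterative recovery algorithms unfolded as neural networks. arXiv:2112.04364.

[5] N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.

[6] A. Shultzman, E. Azar, M. Rodrigues and Y. Eldar. Generalization and estimation error bounds for model-based neural networks. ICLR, 2023.

[7] O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890.

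[8] R. Aharoni, P. Duchet and B. Wajnryb. Successive projections on hyperplanes. J. Math. Anal. Appl., 1984.

[9] R. Meshulam. On products of contractions. Discrete Math., 1996.

[10] H. Bauschke and T. T. Tung. On a result by Meshulam. arXiv:2506.22553.

[11] C. S. Güntürk and N. Thao. Unrestricted iterations of relaxed projections in Hilbert space. arXiv:1901.07516.

[12] P. Dupuis and H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. Stochastics, 1991.

[13] P. Krejčí and A. Vladimirov. Lipschitz continuity of polyhedral Skorokhod maps. Z. Anal. Anwend., 2001.

[14] H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. Hiroshima Math. J., 1979.

[15] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci., 2009.

[16] A. Maurer. A chain rule for the expected suprema of Gaussian processes. Theoret. Comput. Sci., 2016.

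[17] U. von Luxburg and O. Bousquet. Distance-based classification with Lipschitz functions. JMLR, 2004.

[18] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford, 2013.

[19] M. Mohri, A. Rostamizadeh and A. Talwalkar. *Foundations of Machine Learning*, 2nd ed. MIT Press, 2018.

[20] B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.

## Appendix A. Proof of Theorem 1

We begin with two Lyapunov functions. Invariant convex sets and functions of this kind are used for polyhedral Skorokhod problems [12, 13]. Lemma 1 is a variant of the boundedness theorem of [8, 9]. Lemma 2 uses determinants as weights to obtain an explicit constant.

Write $A_uy=(I-P)y+D^\top u$. The two summands are orthogonal, so

$$\|A_uy\|^2=\|(I-P)y\|^2+\|u\|^2. \tag{5}$$

Also, $A_uy-y$ is orthogonal to $\ker D$.

**Lemma 1.** *There is a finite function $V\ge\|\cdot\|^2$, depending only on $D$, such that $V(A_uy)\le V(y)$ for $\|u\|\le1$, and $V(\Lambda y)\le V(y)$ for every diagonal $\Lambda$ with entries in $[-1,1]$.*

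*Proof.* Let $\mathcal F$ consist of $\mathbb R^n$ and all intersections of the subspaces $\Sigma\ker D$, where $\Sigma$ ranges over diagonal sign matrices. This family is finite. Hence some $\gamma\ge1$ satisfies

$$\operatorname{dist}(y,F\cap\ker D)^2\le\gamma\big(\operatorname{dist}(y,F)^2+\operatorname{dist}(y,\ker D)^2\big)$$

for all $y$ and $F\in\mathcal F$, since both sides are nonnegative quadratic forms with the same kernel. Set $\omega_0=0$ and $\omega_{i+1}=\gamma(\omega_i+1)$. With $\Pi_F$ the orthogonal projection onto $F$, define

$$V(y)=\max_{F\in\mathcal F}\big(\|\Pi_Fy\|^2+\omega_{\operatorname{codim}F}\big).$$

This function is convex and invariant under sign changes. The claim about $\Lambda$ follows.

Let $y'=A_uy$, so that $\operatorname{dist}(y',\ker D)\le1$. Choose a maximizing $F$ at $y'$ of smallest dimension. Let $i$ be its codimension and $a=\operatorname{dist}(y',F)^2$. Comparison with $\mathbb R^n$ gives $a\le\omega_i$. If $F\not\subseteq\ker D$, then $F'=F\cap\ker D$ satisfies

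$$\omega_{\operatorname{codim}F'}-\operatorname{dist}(y',F')^2\ge\gamma(\omega_i+1)-\gamma(a+1)\ge\omega_i-a.$$

So $F'$ is a smaller maximizer, a contradiction. Therefore $F\subseteq\ker D$, which gives $\Pi_Fy'=\Pi_Fy$ and $V(y')\le V(y)$. ∎

**Lemma 2.** *If the entries of $\Lambda$ are restricted to $[0,1]$, Lemma 1 holds with a function satisfying $V(0)=\Delta(D)^{-2}$.*

*Proof.* For $S\subseteq[n]$, put $G_S=\sum_{j\in S}d_jd_j^\top$. Call $S$ *spanning* if $G_S$ is invertible. Let $\Pi_S$ be the orthogonal projection onto $F_S=\{y\in\ker D:\operatorname{supp}y\subseteq S\}$. Define

$$V_S(y)=\|\Pi_Sy\|^2+\frac1{\det G_S},\qquad V(y)=\max\Big\{\|y\|^2,\ \max_{S\text{ spanning}}V_S(y)\Big\}.$$

The Cauchy–Binet formula gives $V(0)=\Delta(D)^{-2}$.

The map $A_u$ preserves each $V_S$. Since $G_{[n]}=I$, equation (5) gives $\|A_uy\|^2\le V_{[n]}(y)$. Thus $V(A_uy)\le V(y)$.

By convexity of $V$, it remains to prove $V(y')\le V(y)$ when $y'$ is $y$ with one coordinate $j$ set to zero. This is clear if $V(y')=\|y'\|^2$. Otherwise, choose a maximizing $S$ of smallest cardinality. Then

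$$E_S:=V_S(y')-\|y'\|^2=\frac1{\det G_S}-\|(I-\Pi_S)y'\|^2>0.$$

We claim that $\Pi_Se_j=0$. Suppose not. Then $j\in S$. Within $\mathbb R^S$, the orthogonal complement of $F_S$ is the row space of the submatrix $D_S$, so

$$\tau:=\|(I-\Pi_S)e_j\|^2=d_j^\top G_S^{-1}d_j<1.$$

For $S'=S\setminus\{j\}$, the matrix determinant lemma gives $\det G_{S'}=(1-\tau)\det G_S>0$.

The space $F_{S'}$ is the orthogonal complement of $\Pi_Se_j$ in $F_S$, and $\|\Pi_Se_j\|^2=1-\tau$. Because $y'_j=0$,

$$\langle y',\Pi_Se_j\rangle^2=\langle(I-\Pi_S)y',(I-\Pi_S)e_j\rangle^2\le\tau\|(I-\Pi_S)y'\|^2.$$

Consequently,

$$\|(I-\Pi_{S'})y'\|^2=\|(I-\Pi_S)y'\|^2+\frac{\langle y',\Pi_Se_j\rangle^2}{1-\tau}\le\frac{\|(I-\Pi_S)y'\|^2}{1-\tau}.$$

Hence $E_{S'}\ge E_S/(1-\tau)\ge E_S$, contradicting the minimality of $S$. This proves the claim, and so $V(y')=V_S(y')=V_S(y)\le V(y)$. ∎

*Proof of Theorem 1.* **Cases I and II.** For a shrinking activation, $y_t=\Lambda_tA_{u_t}y_{t-1}$, where $\Lambda_t$ is diagonal with entries in $[-1,1]$. By (5), $\|y_T\|^2\le T\|u\|_\infty^2$.

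With the $\Lambda_t$ held fixed, this recursion is linear in $u$. We may therefore rescale it so that $\|u\|_\infty=1$. Lemma 1 then gives $\|y_T\|^2\le V(y_T)\le V(0)=:K(D)^2$. If $h$ is sign-preserving, the entries lie in $[0,1]$ and Lemma 2 applies.

For a Lipschitz activation, taking difference quotients gives

$$y_t-y'_t=\Lambda_tA_{u_t-u'_t}(y_{t-1}-y'_{t-1}).$$

The entries of $\Lambda_t$ lie in $[-1,1]$, and in $[0,1]$ if $h$ is proximal. The same argument proves (4), without the factor $\sqrt2$.

**Case III.** We use an estimate in the style of Tanaka [14], together with a depth-free bound on the total correction. Put

$$z_t=(I-P)y_t,\qquad a_t=D^\top u_t+z_{t-1},\qquad v_t=h(a_t)-a_t\ge0.$$

Then $z_t=z_{t-1}+(I-P)v_t$. Since $P\mathbf 1=0$,

$$\sum_{s\le t}\|v_s\|_1=\mathbf 1^\top z_t\le\sqrt n\,\|z_t\|. \tag{6}$$

Let a bar denote the difference between the runs with inputs $u$ and $u'$. The difference quotients of $h$ lie in $[0,1]$, so $\langle\bar a_t,\bar v_t\rangle\le-\|\bar v_t\|^2$. Therefore

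$$\begin{aligned}\|\bar z_t\|^2-\|\bar z_{t-1}\|^2&\le2\langle\bar a_t-D^\top\bar u_t,\bar v_t\rangle+\|\bar v_t\|^2\\&\le2\sqrt{d/n}\,\|\bar u\|_\infty\big(\|v_t\|_1+\|v'_t\|_1\big).\end{aligned}$$

Summing and using (6),

$$\|\bar z_t\|^2\le2\sqrt d\,\|\bar u\|_\infty\big(\|z_t\|+\|z'_t\|\big).$$

Taking $u'=0$ gives $\|z_t\|\le2\sqrt d\,\|u\|_\infty$. By (5), $\|y_T\|^2\le(4d+1)\|u\|_\infty^2$.

For inputs of norm at most one, it follows that $\|\bar z_t\|^2\le8d\|\bar u\|_\infty$. Since $\|\bar u\|_\infty\le2$, equation (5) gives $\|\bar y_T\|^2\le(8d+2)\|\bar u\|_\infty$. Combining these estimates with the $\sqrt T$ bounds from Case I proves (3) and (4). ∎

## Appendix B. Proof of Theorem 2

**(a)** The proximal gradient inequality [15, Lemma 2.3], with smoothness constant one, states that for every $z$,

$$Q(y_{t+1})\le Q(z)+\tfrac12\|y_t-z\|^2-\tfrac12\|y_{t+1}-z\|^2.$$

Put $\delta_t=y_{t+1}-y_t$. The choices $z=y^*$ and $z=y_t$ give

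$$\sum_{t\ge1}\big(Q(y_t)-Q(y^*)\big)\le\tfrac12\|y^*\|^2,\qquad Q(y_t)-Q(y^*)\ge\tfrac12\sum_{s\ge t}\|\delta_s\|^2.$$

Thus $\sum_ss\|\delta_s\|^2\le\|y^*\|^2$. Moreover, $\delta_{s+1}=\Lambda_s(I-P)\delta_s$, where $\Lambda_s$ is diagonal with entries in $[0,1]$. So $\|\delta_s\|$ is nonincreasing, and $\|\delta_T\|^2\le2\|y^*\|^2/(T(T+1))$.

Choose unit vectors $u_s$ with $\langle u_s,D\delta_s\rangle=\|D\delta_s\|$. For $M>T$, define backwards $b_M=0$ and $b_s=A_{u_s}\Lambda_sb_{s+1}$. Then

$$\langle b_s,\delta_s\rangle=\|D\delta_s\|+\langle b_{s+1},\delta_{s+1}\rangle.$$

Lemma 2 gives $\|b_T\|\le1/\Delta(D)$. Letting $M\to\infty$ yields $\sum_{s\ge T}\|D\delta_s\|\le\|\delta_T\|/\Delta(D)$.

Finally, optimality of $y^*$ gives $\frac12\|D(y_t-y^*)\|^2\le Q(y_t)-Q(y^*)\to0$. Hence $Dy^*-Dy_T=\sum_{s\ge T}D\delta_s$, and (a) follows.

**(b)** For a unit vector $u$ and a uniform index $j$, put $Z=\sqrt n\langle d_j,u\rangle$. Then $\mathbb EZ=0$, $\mathbb EZ^2=1$ and $|Z|\le\sqrt d$. With $A=\mathbb EZ_+^2$, we have $\Pr(Z>0)\ge A/d$ and $\mathbb EZ_-=\mathbb EZ_+\ge A/\sqrt d$. By Cauchy–Schwarz,

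$$A^2/d\le(\mathbb EZ_-)^2\le(1-A)(1-A/d).$$

Thus $A\le\rho^2:=d/(d+1)$. It follows that $\|(D^\top u)_\pm\|\le\rho\|u\|$ for all $u$. By duality, $\|Dv\|\le\rho\|v\|$ for all $v\ge0$.

Let $r_t=x-Dy_t$ and $v=(y_t+D^\top r_t)_-$. Then $r_{t+1}=-Dv$. Since $y_t\ge0$, we have $0\le v\le(D^\top r_t)_-$. Hence $\|r_{t+1}\|\le\rho^2\|r_t\|$, which proves the bound.

For equality, take $n=d+1$, $P=I-\mathbf 1\mathbf 1^\top/n$ and $x=-De_1$. Only the first coordinate of $D^\top x=\mathbf 1/n-e_1$ is negative, and it equals $-\rho^2$. By induction, $(y_t)_1=0$ and $r_t=\rho^{2t}x$. ∎

## Appendix C. Proofs of Theorems 3 and 4

We combine chaining over parameters, in the spirit of Maurer [16], with chaining over inputs, as is standard for Lipschitz classes [17]. Put $\rho(\theta,\theta')=\max_t\|R_t-R'_t\|_2\le2$.

**Lemma 3.** *Let $0<s\le1$. Suppose the matrices $Z_\theta\in\mathbb R^{n\times N}$, $\theta\in\Theta$, satisfy*

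$$\|Z_\theta\|_F\le F,\qquad\|Z_\theta\|_2\le s\sqrt N,\qquad\|Z_\theta-Z_{\theta'}\|_F\le3\sqrt{N\rho(\theta,\theta')}.$$

*Then $\mathbb E\sup_\theta\|Z_\theta\epsilon\|\le F+Cs\sqrt{Np\log(e/s)}$.*

*Proof.* A convex $\lambda$-Lipschitz function of independent signs exceeds its mean by $t$ with probability at most $e^{-t^2/(8\lambda^2)}$ [18, Theorem 6.10]. Since $\mathbb E\|Z\epsilon\|\le\|Z\|_F$, a union bound gives

$$\mathbb E\max_{j\le J}\|Z_j\epsilon\|\le\max_j\|Z_j\|_F+C\sqrt{\log(2J)}\,\max_j\|Z_j\|_2. \tag{7}$$

The set $\Theta$ lies in the unit ball of a $p$-dimensional normed space. For $l\ge0$, it therefore contains an $s^24^{-l}$-net with at most $(3\cdot4^l/s^2)^p$ points. Let $\theta_l$ be a point of this net nearest to $\theta$. Then

$$Z_\theta=Z_{\theta_0}+\sum_{l\ge1}\big(Z_{\theta_l}-Z_{\theta_{l-1}}\big).$$

By (7), the first term contributes at most $F+Cs\sqrt{Np\log(e/s)}$. The $l$-th difference has Frobenius norm at most $7s2^{-l}\sqrt N$ and takes at most $(3\cdot4^l/s^2)^{2p}$ values. It contributes at most $Cs2^{-l}\sqrt{Np(l+\log(e/s))}$. Summing over $l$ completes the proof. ∎

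*Proof of Theorem 3.* Optimizing over $w$ gives $\widehat{\mathfrak R}_X(\mathcal G)=\frac BN\mathbb E\sup_\theta\|Y_\theta\epsilon\|$.

**(a)** As in [1], expanding the square gives $\|Y_\theta\epsilon\|^2\le(1+(N-1)\mu^*)\|Y_\theta\|_F^2$. By (3), $\|Y_\theta\|_F\le\kappa\|X\|_F$.

**(b)** Let $f_\theta(x)=y_T/(\sqrt2\kappa)$. On the unit ball, Theorem 1 gives

$$\|f_\theta(x)\|\le1,\qquad\|f_\theta(x)-f_\theta(x')\|\le\|x-x'\|^\alpha,\qquad\|f_\theta(x)-f_{\theta'}(x)\|\le\sqrt{2\rho(\theta,\theta')}. \tag{8}$$

Let $Z_\theta$ have columns $f_\theta(x_i)$. Gershgorin's theorem gives $\|Z_\theta\|_2^2\le N\nu$. Apply Lemma 3 with $F=\sqrt N$ and $s=\sqrt\nu$.

**(c)** Put $m=\min\{N,p\log(ep)\}$. We must show that

$$\mathbb E\sup_\theta\|Z_\theta\epsilon\|\le Cm^{-\alpha/k}\sqrt{Nm}.$$

The left side is at most $\min\{N,C\sqrt{Np}\}\le C\sqrt{Nm}$, which suffices if $m<6^k$. Otherwise, let $J\ge0$ be the largest integer with $(6\cdot2^J)^k\le m$. Put $s=2^{-\alpha J}$, so that $s\le12m^{-\alpha/k}$.

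For $0\le l\le J$, let $\mathcal N_l$ be a maximal $2^{-l}$-separated subset of the sample. Then $|\mathcal N_l|\le(6\cdot2^l)^k$. Map $x_i$ to a nearest point $x_i^J\in\mathcal N_J$. Successively map $x_i^l$ to a nearest point $x_i^{l-1}\in\mathcal N_{l-1}$, breaking ties by a fixed rule. Write

$$f_\theta(x_i)=f_\theta(x_i^0)+\sum_{l=1}^J\big(f_\theta(x_i^l)-f_\theta(x_i^{l-1})\big)+\big(f_\theta(x_i)-f_\theta(x_i^J)\big).$$

For $0\le l\le J$, the level-$l$ term depends on $i$ only through $x_i^l$, and has norm at most $2\cdot2^{-\alpha l}$. Its contribution is therefore at most

$$2\cdot2^{-\alpha l}\sum_{a\in\mathcal N_l}\mathbb E\Big|\sum_{i:\,x_i^l=a}\epsilon_i\Big|\le2\cdot2^{-\alpha l}\sqrt{N(6\cdot2^l)^k}.$$

These bounds grow geometrically, with ratio $2^{k/2-\alpha}\ge\sqrt2$. Their sum is at most $Cs\sqrt{Nm}$.

The remainder vectors have norm at most $s$. If $m=N$, they contribute at most $sN=s\sqrt{Nm}$. Otherwise, (8) shows that their matrix satisfies Lemma 3 with $F=s\sqrt N$. Since $1/s\le m=p\log(ep)$, we have $\log(e/s)\le3\log(ep)$. The contribution is again at most $Cs\sqrt{Nm}$. ∎

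*Proof of Theorem 4.* For a class of $[0,1]$-valued functions, with probability at least $1-\delta$, every expectation exceeds its empirical mean by at most twice the empirical Rademacher complexity plus $3\sqrt{\log(2/\delta)/(2N)}$ [19, Theorem 3.3]. By the contraction principle, the complexity of the loss class is at most $L\widehat{\mathfrak R}_X(\mathcal G)$. Apply Theorem 3, using $\nu\log(e/\nu)\le1$ in (b) and $m\le N$ in (c). ∎

## Appendix D. Proof of Theorem 5

We program two registers. One measures the distance to a chosen input, and the other stores its label. Programming a narrow network through maxima and minima follows Hanin and Sellke [20]. Here the feedback matrix is fixed, so every instruction must be issued by rotating the input.

Let $E\in\mathbb R^{6\times2}$ have rows

$$q_1=\Big(\tfrac1{\sqrt{10}},0\Big),\quad q_2=\Big(\tfrac1{\sqrt5},\tfrac12\Big),\quad q_3=\Big(\tfrac1{\sqrt5},-\tfrac12\Big),\quad q_{j+3}=-q_j\ \ (j=1,2,3).$$

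Then $E^\top E=I_2$. Choose a frame $D_0\in\mathbb R^{4\times6}$ with $D_0^\top D_0=I-EE^\top$, and put $D=D_0\oplus I_{d-4}$. Thus $\Delta(D)=\Delta(D_0)$, and $\|d_j\|^2=1-\|q_j\|^2$ for $j\le6$.

The registers are $s=(\tau,z)=E^\top y_{1:6}$. Since $a_+=a+a_-$, a layer with rotation $R$ acts by

$$s\longmapsto s+\sum_{l=1}^6q_l\big(\langle d_l,Rx\rangle+\langle q_l,s\rangle\big)_-. \tag{9}$$

Put $k=d-1$ and $\psi_{i,a}(\xi)=(\xi_i-a)/\sqrt{1+a^2}$ for $\xi\in\mathbb R^k$.

**Lemma 4.** *There is an absolute constant $0<\eta<0.041$ with the following property. Given $j\le6$, $i\le k$, $|a|\le\eta$ and $\sigma\in\{\pm1\}$, there is $R\in SO(d)$ such that, for all $x=(\xi,1)$ with $\|\xi\|\le\eta$ and all $\|s\|\le5\eta$, the map (9) moves $s$ a fraction $\|q_j\|^2\ge1/10$ of the way to its projection onto*

$$H=\{s:\langle q_j,s\rangle\ge\sigma\|d_j\|\,\psi_{i,a}(\xi)\}.$$

*Another rotation leaves $s$ unchanged for all these $x$ and $s$.*

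*Proof.* For each $j$, there is a unit vector $b^j\in\ker E^\top$ whose $j$-th entry is zero and whose other entries are positive. To construct it, give the row $-q_j$ weight one and cancel it using the other two antipodal pairs, which span $\mathbb R^2$. Then add a large common weight to those four rows and normalize. Also let $b^0=\mathbf 1/\sqrt6\in\ker E^\top$.

Let $10\eta$ be the smallest positive entry of $b^0,\dots,b^6$. The unit vectors $u^j=(D_0b^j,0)\in\mathbb R^d$ satisfy $\langle d_l,u^j\rangle=b^j_l$ for $l\le6$. The vectors

$$v=\frac{\sigma(e_i-ae_d)}{\sqrt{1+a^2}},\qquad v'=\frac{ae_i+e_d}{\sqrt{1+a^2}}$$

are orthonormal. Choose $R\in SO(d)$ with $Rv=-d_j/\|d_j\|$ and $Rv'=u^j$.

Since $\|x-v'\|\le2\eta$, each bracket in (9) with $l\ne j$ is at least $10\eta-2\eta-5\eta>0$. The $j$-th bracket equals $\langle q_j,s\rangle-\sigma\|d_j\|\psi_{i,a}(\xi)$. This proves the first claim. For the second, choose $Re_d=u^0$, which makes all six brackets positive. ∎

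*Proof of Theorem 5.* Put $J=\lceil M^{1/k}\rceil$ and $\gamma=\eta/(J\sqrt k)$. Let $\Xi$ be any $M$ points of $\{\gamma,2\gamma,\dots,J\gamma\}^k$. They have norm at most $\eta$. Fix $\mathcal I\subseteq\Xi$.

**The ideal program.** Start at $s=0$. For each $\zeta\in\mathcal I$ in turn, perform the following $2d$ exact projections. Each is onto a half-plane from Lemma 4.

1. With $j=4$, project onto $\{\tau\le3\psi_{1,\zeta_1}(\xi)\}$.
2. With $j=1$, project onto $\{\tau\ge3\sigma\psi_{i,\zeta_i}(\xi)\}$ for every $i\le k$ and both signs $\sigma$.
3. With $j=2$, project onto $\{\tau/\sqrt5+z/2\ge\sqrt{11/20}\,\psi_{1,\zeta_1-\gamma/2}(\xi)\}$.

Consider an input $\xi\in\Xi$. Steps 1 and 2 preserve $z$ and end with $\tau=3\max_i|\psi_{i,\zeta_i}(\xi)|$.

Suppose $\xi\ne\zeta$ and $z\ge0$, and put $r=\max_i|\xi_i-\zeta_i|\ge\gamma$. The left side of the constraint in Step 3 is at least $1.3r$. The right side is at most $1.5\sqrt{11/20}\,r<1.2r$. So Step 3 does nothing.

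If $\xi=\zeta$, Step 3 starts at $s=0$, because earlier rounds have preserved $z=0$. Since $\|q_2\|^2=9/20$, it produces

$$z=\frac12\cdot\frac{20}9\cdot\sqrt{\frac{11}{20}}\cdot\frac{\gamma/2}{\sqrt{1+(\zeta_1-\gamma/2)^2}}\in[0.4\gamma,\,0.5\gamma],\qquad 0\le\tau\le z.$$

The program therefore ends with $z\ge0.4\gamma$ on $\mathcal I$ and $z=0$ on $\Xi\setminus\mathcal I$. Throughout, $|\tau|\le3\eta$ and $\|s\|\le4\eta$.

**Implementation by layers.** Replace each projection by $m$ copies of the layer from Lemma 4. Suppose the actual state is within $\delta\le\eta$ of the ideal state before an instruction. Projection is nonexpansive, so the projection of the actual state is within $\delta$ of the next ideal state.

The actual state and its projection thus both have norm at most $5\eta$. The $m$ layers move along the segment between them, where Lemma 4 applies. The error after the instruction is at most $\delta+10\eta(0.9)^m$.

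There are at most $2dM$ instructions, and $\eta/\gamma\le dM$. Choose $m=O(\log(dM))$ with $(0.9)^m\le1/(200d^2M^2)$. By induction, the error never exceeds $\gamma/10$. The program uses at most $CdM\log(dM)$ layers, and we fill the remaining layers with the idle rotation.

Let $w$ be $B$ times the second column of $E$, padded with zeros. Then $\|w\|=B$ and $g(\xi,1)=Bz$.

**The sample.** Put $\lambda_\xi=(1+\|\xi\|^2)^{-1/2}\ge1/2$. Form a sample of size $N$ from the unit vectors $\lambda_\xi(\xi,1)$, using each at least $\lfloor N/M\rfloor$ times. ReLU networks without biases are positively homogeneous, so $g(\lambda_\xi(\xi,1))=\lambda_\xi g(\xi,1)$.

Let $S_\xi$ be the sum of the signs attached to the copies of $\xi$. Choose $\mathcal I=\{\xi:S_\xi>0\}$. By symmetry, $\mathbb E(S_\xi)_+=\frac12\mathbb E|S_\xi|$. Khintchine's inequality gives $\mathbb E|S_\xi|\ge\sqrt{N/(4M)}$. Therefore

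$$\widehat{\mathfrak R}_X(\mathcal G)\ge\frac{B\gamma}N\sum_{\xi\in\Xi}\lambda_\xi\,\mathbb E\big[0.4(S_\xi)_+-0.1|S_\xi|\big]\ge\frac{B\gamma}{40}\sqrt{\frac MN}.$$

Since $\gamma\ge\eta M^{-1/k}/(2\sqrt d)$ and $k=d-1$, the theorem follows. ∎
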